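# The equivalent activation function of Silvescu's Fourier neural network

Claude

*Autonomous unpublished manuscript*

**Abstract**

A neuron of Silvescu's Fourier Neural Network (FNN) multiplies $d$ cosines instead of applying an activation to a weighted sum. We ask whether some ordinary activation has the same approximation power, neuron for neuron. In high dimension there is one, and it is the real exponential. For a function of a few linear combinations of many independent inputs, the best error of $n$ Silvescu neurons converges to the best error of $n$ exponential neurons. The same holds when the cosines are replaced by arbitrary real factors, so exponential sums are asymptotically optimal among all separable approximations. For Gaussian inputs, the equivalence is uniform over randomly rotated functions with bounded Fourier $L_1$-norm. On the least favorable domain, the uniform error of $n<d$ Silvescu neurons on a function of $x_1+\dots+x_d$ is exactly that of polynomials of degree $n-1$.

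**KEYWORDS** approximation error, exponential sums, Fourier neural networks, Minkowski sums, ridge functions

## 1 | INTRODUCTION

Most of the approximation theory of two-layer networks concerns neurons of the form $\sigma(w\cdot x+b)$. The network of Silvescu [1] is an exception, since its neurons are products of univariate cosines. Zhumekenov, Takhanov, Castro and Assylbekov [2] singled it out for this reason. They obtained the squared error bound $C^24^{d-1}/n$ by expanding each ordinary cosine neuron into $2^{d-1}$ products.

Such an expansion compares two architectures in one direction only, and it changes the number of neurons. This paper asks for an exact comparison: is there an activation $\sigma$ for which $n$ ordinary neurons and $n$ Silvescu neurons make the same error on the same target?

We show that $\sigma(z)=e^z$ has this property as $d\to\infty$, provided the directions on which the target depends are spread over many coordinates. No bound is placed on any weight. The main tool is a lemma on Minkowski sums of curves. It implies that every sum of $n$ products in many variables takes the values of an $n$-term exponential sum on a large set of inputs. We then apply the result to the function class of [2] and compute some examples.

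## 2 | OVERVIEW

### 2.1 | General model

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. We compare three classes of networks of width $n$:

$$
\begin{aligned}
\mathrm{Silv}_n&:\quad x\mapsto\sum_{r=1}^n c_r\prod_{j=1}^d\cos(a_{rj}x_j+b_{rj}),\\
\mathrm{Sep}_n^{\mathbb K}&:\quad x\mapsto\sum_{r=1}^n\prod_{j=1}^d g_{rj}(x_j),\\
\mathrm{Exp}_n^{\mathbb K}&:\quad x\mapsto\sum_{r=1}^n c_re^{\tau_r\cdot x}.
\end{aligned}
$$

The parameters are real in the first class and belong to $\mathbb K$ in the third. The dot product is bilinear. The factors $g_{rj}$ are arbitrary $\mathbb K$-valued functions, square integrable when the error is measured in $L_2$ and continuous when it is measured uniformly. Both $\mathrm{Silv}_n$ and $\mathrm{Exp}_n^{\mathbb R}$ lie in $\mathrm{Sep}_n^{\mathbb R}$.

We write $\operatorname{dist}_\mu$ for the distance in $L_2(\mu)$, $\operatorname{dist}_B$ for the uniform distance on a set $B$, and $\gamma_k$ for the standard Gaussian measure on $\mathbb R^k$.

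### 2.2 | Existing results

The bound in [2] follows the sampling method of Barron [3]. Mohlenkamp and Monzón [4] had shown that the sine of a sum of $d$ variables is a sum of only $d$ real products. One identity of this type, checked by expanding into exponentials, is

$$
\cos(x_1+\dots+x_d)=\frac{2^{d-1}}{d}\sum_{r=0}^{d-1}(-1)^r\prod_{j=1}^d\cos\Big(x_j+\frac{r\pi}{d}\Big).\tag{1}
$$

The standard way to separate the variables in a general function $\phi(x_1+\dots+x_d)$ is to approximate $\phi$ by an exponential sum. See Beylkin and Mohlenkamp [5], Braess and Hackbusch [6] and, for polynomial $\phi$, Saxena [7]. This method gives upper bounds.

Lower bounds for sums of products usually come from splitting the variables into two groups and using matrix rank, as in Cohen, Sharir and Shashua [8]. Matrix rank does not distinguish real from complex factors, and for the function in Equation (1) it is at most two. For ordinary networks, the lower bounds of Siegel and Xu [9] for the cosine and the comparison with polynomials by Attali [10] restrict the coefficients. We know of no earlier result that identifies the best error of $n$ products on a general ridge function.

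### 2.3 | Discussion

A product without zeros is the exponential of a sum of univariate functions. The vector of the $n$ exponents therefore ranges over a Minkowski sum of $d$ curves. On any segment inside this set, the network is an exponential sum.

By the Shapley–Folkman lemma [11], the Minkowski sum is nearly convex. This is not enough, because large output weights can magnify any discrepancy. Banakh, Jabłońska and Jabłoński [12] proved that a sum of continua with chords forming a basis has an interior point. We need a convex subset, of almost full extent, that lies exactly in the sum. Lemma 3 provides it.

Several ingredients are borrowed:

- tilings of zonotopes [13];
- the determinant potential used for linear bandits [14];
- the substitution method [15];
- compactness arguments for exponential sums [16];
- the passage from products to Gaussian exponentials [17];
- the principle that a smoothed function depends essentially on few directions [18].

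We prove the versions that we use.

## 3 | MAIN RESULTS

### 3.1 | Proposition

Let $x_1,x_2,\dots$ be independent and identically distributed with mean 0 and variance 1, and let $\mu_d$ be the law of $(x_1,\dots,x_d)$. Fix $k$. A sequence of real $k\times d$ matrices $W_d$ with columns $w_1,\dots,w_d$ is called *spread* if $W_dW_d^T=I$ and $\eta_d=\max_j|w_j|\to0$.

**Theorem 1.** *Let $W_d$ be spread, and let $\phi:\mathbb R^k\to\mathbb R$ be continuous with at most linear growth. For every $n\ge1$,*

$$
\lim_{d\to\infty}\operatorname{dist}_{\mu_d}\big(\phi(W_dx),\mathrm{Sep}_n^{\mathbb K}\big)=\operatorname{dist}_{\gamma_k}\big(\phi,\mathrm{Exp}_n^{\mathbb K}\big).\tag{2}
$$

*For $\mathbb K=\mathbb R$, the same holds with $\mathrm{Silv}_n$ on the left.*

In the uniform norm we have an estimate in finite dimension. Put $\kappa(N)=10N^2\ln(3N)$.

**Theorem 2.** *Let $\phi\in C[0,1]$ be real. Let $w_j\ge0$, $\sum_jw_j=1$ and $\eta=\max_jw_j$. If $\delta=\eta\,(n+\kappa(2n+1))<1/2$, then*

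$$
\operatorname{dist}_{[\delta,1-\delta]}\big(\phi,\mathrm{Exp}_n^{\mathbb K}\big)\le\operatorname{dist}_{[0,1]^d}\big(\phi(w\cdot x),\mathrm{Sep}_n^{\mathbb K}\big)\le\operatorname{dist}_{[0,1]}\big(\phi,\mathrm{Exp}_n^{\mathbb K}\big).\tag{3}
$$

*As $\eta\to0$, the middle term tends to the right-hand term. For $\mathbb K=\mathbb R$, so does $\operatorname{dist}_{[0,1]^d}(\phi(w\cdot x),\mathrm{Silv}_n)$.*

The setting of [2] allows any bounded domain. On the worst domains, Silvescu's network loses the exponentials too. Let $\mathcal P_{n-1}$ denote the real polynomials of degree less than $n$.

**Theorem 3.** *Let $d>n\ge1$, and let $\phi\in C[-1,1]$ be real. Then*

$$
\sup_B\ \operatorname{dist}_B\big(\phi(x_1+\dots+x_d),\mathrm{Silv}_n\big)=\operatorname{dist}_{[-1,1]}(\phi,\mathcal P_{n-1}),\tag{4}
$$

*where $B$ runs over the bounded subsets of $\{|x_1+\dots+x_d|\le1\}$.*

The condition $d>n$ is sharp. By Equation (1), the left side vanishes for $\phi=\cos$ whenever $d\le n$.

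### 3.2 | Proof

We begin with three geometric lemmas.

**Lemma 1.** *Let $u_1,\dots,u_q,v_1,\dots,v_q\in\mathbb R^N$ satisfy, for all $s$ and $t$,*

$$
|u_t\cdot v_t|=1,\qquad|u_t\cdot v_s|\le1,\qquad\sum_{s<t}|u_t\cdot v_s|\le2N.
$$

*Then $q\le\kappa(N)$.*

*Proof* Intersect the slabs $\{z:|u_t\cdot z|\le1\}$ with a centered ball containing all the $v_s$, and apply John's theorem to this symmetric convex body. After a linear change of the $v_s$ and the dual change of the $u_t$, we have $|u_t|\le1$ and $|v_t|^2\le N$.

Put $A_t=2NI+\sum_{s\le t}v_sv_s^T$. Then $u_t^TA_{t-1}u_t\le4N$, so the Cauchy–Schwarz inequality gives $v_t^TA_{t-1}^{-1}v_t\ge1/(4N)$. Hence $\det A_t\ge(1+\frac1{4N})\det A_{t-1}$. On the other hand, $\det A_q\le(\operatorname{tr}A_q/N)^N\le(2N+q)^N$. With $y=q/(2N)$, we obtain

$$
\frac q{5N}\le q\ln\Big(1+\frac1{4N}\Big)\le N\ln(1+y).
$$

Since $\ln(1+y)\le\sqrt y$, this gives $y\le25N^2/4$. Substituting back, $q\le5N^2\ln(9N^2)=\kappa(N)$. ■

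**Lemma 2.** *Let $\alpha_1,\dots,\alpha_d:[0,1]\to\mathbb R^N$ be continuous. Let $E$ be the convex hull of all differences $\alpha_j(s)-\alpha_j(t)$, and let $Z$ be the sum of the segments $[\alpha_j(0),\alpha_j(1)]$. If $z+NE\subset Z$, then $z\in\sum_j\alpha_j([0,1])$.*

*Proof* We may assume $\alpha_j(0)=0$. Put $v_j=\alpha_j(1)$ and $V\lambda=\sum_j\lambda_jv_j$, so that $Z=V[0,1]^d$. Up to scaling, the $v_j$ have finitely many minimal linear dependences. Choose $c\in\mathbb R^d$ orthogonal to none of them.

For $y\in\mathbb R^N$, let $F_y$ be the face of the cube on which $\sum_j(c_j-y\cdot v_j)\lambda_j$ is minimal. Its free coordinates are those with $c_j=y\cdot v_j$. By the choice of $c$, the corresponding $v_j$ are linearly independent. Thus $\dim F_y\le N$, and $V$ is injective on $F_y$.

Each point of $F_y$ minimizes $c\cdot\lambda$ among the points of the cube with the same image under $V$. Conversely, by linear programming duality, all minimizers with a given image lie in a single $F_y$. So $V$ maps the compact set $\bigcup_yF_y$ bijectively onto $Z$. Its inverse $p\mapsto\lambda(p)$ is continuous, and $\lambda(p)$ has at most $N$ coordinates outside $\{0,1\}$.

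Define $\Phi(p)=\sum_j\alpha_j(\lambda_j(p))$. The vector

$$
tv_j-\alpha_j(t)=(1-t)\big(\alpha_j(0)-\alpha_j(t)\big)+t\big(\alpha_j(1)-\alpha_j(t)\big)
$$

lies in $E$ and vanishes for $t\in\{0,1\}$. Therefore $p-\Phi(p)\in NE$, and $p\mapsto z+p-\Phi(p)$ maps $z+NE$ continuously into itself. At a Brouwer fixed point, $\Phi(p)=z$. ■

**Lemma 3.** *Let $\alpha_1,\dots,\alpha_d:[0,1]\to\mathbb R^N$ be continuous. There are a set $J$ of at most $\kappa(N)$ indices and points $m_j=\frac12(\alpha_j(s_j)+\alpha_j(t_j))$, $j\in J$, such that*

$$
\sum_{j\in J}m_j+\sum_{j\notin J}[\alpha_j(0),\alpha_j(1)]\ \subset\ \sum_{j=1}^d\alpha_j([0,1]).\tag{5}
$$

*Proof* If $d\le\kappa(N)$, take all indices and $s_j=t_j$. Let $d>\kappa(N)$. The conclusion passes to uniform limits of curves, along a subsequence on which $J$ is constant and $s_j,t_j$ converge. We may therefore assume that no curve lies in a hyperplane.

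A *configuration* consists of a list of distinct indices $j_1,\dots,j_q$, vectors $u_1,\dots,u_q$, and closed intervals $I_1,\dots,I_d\subset[0,1]$, with $I_j=[0,1]$ for unlisted $j$. Write $v_j$ for the increment of $\alpha_j$ over $I_j$, and $o_j(u)$ for the maximum minus the minimum of $u\cdot\alpha_j$ on $I_j$. We require, for every $t$,

(a) $|u_t\cdot v_{j_t}|=1$;

(b) $o_j(u_t)\le1$ for all $j$;

(c) $\sum_{s<t}|u_t\cdot v_{j_s}|\le2N$.

The empty list gives a configuration. By Lemma 1, always $q\le\kappa(N)<d$. Some curve is thus unlisted, and its $o_j$ is a norm, so (b) bounds the $u_t$. The conditions are closed. Hence some configuration minimizes $\sum_j|I_j|-q$. Let $J$ be its set of listed indices. We claim that

$$
\sum_{j\in J}|u\cdot v_j|\ge2N\max_{1\le j\le d}o_j(u)\qquad\text{for all }u.\tag{6}
$$

Otherwise there is $u$ with $\max_jo_j(u)=1$ and $\sum_{j\in J}|u\cdot v_j|<2N$. Let $H=\{j:o_j(u)=1\}$. Note that shrinking some intervals and moving their indices to the end of the list preserves (a)–(c) for the other entries.

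Suppose first that some $j\in H$ is unlisted or has $|u\cdot v_j|<1$. Replace $I_j$ by the interval between a minimum point and a maximum point of $u\cdot\alpha_j$ on $I_j$. Put $j$ at the end of the list with the vector $u$, deleting its old entry if it had one. The result is a configuration. Either $q$ has increased, or $q$ is unchanged and $I_j$ is strictly shorter. This contradicts minimality.

In the remaining case, $H\subset J$ and $|u\cdot v_j|=1$ on $H$. Choose $\rho\in(0,1)$ such that $o_j(u)\le\rho$ for $j\notin H$ and $\sum_{j\in J}|u\cdot v_j|\le2N\rho$. For each $j\in H$, replace $I_j$ by a shortest subinterval over which the increment of $u\cdot\alpha_j$ has modulus at least $\rho$. On the new interval, $o_j(u)=|u\cdot v_j|=\rho$. Move all these indices to the end of the list, each with the vector $u/\rho$. Conditions (a)–(c) hold and the total length has decreased, which is again a contradiction.

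Let $E$ and $Z$ be the sets of Lemma 2 for the restricted curves $\alpha_j|_{I_j}$. The support function of $E$ is $\max_jo_j(u)$. Thus Equation (6) says that $NE\subset\sum_{j\in J}[-v_j/2,v_j/2]$. Take $s_j,t_j$ to be the ends of $I_j$. Every $z$ on the left of Equation (5) then satisfies $z+NE\subset Z$, and Lemma 2 applies. ■

The next lemma turns a sum of products into an exponential sum while preserving prescribed linear features of the input.

**Lemma 4.** *Let $S\in\mathrm{Sep}_n^{\mathbb K}$ have continuous factors on a compact box $Q=\prod_jI_j$, and let $L:\mathbb R^d\to\mathbb R^m$ be linear. There are a set $J$ with $|J|\le n+\kappa(2n+m)$, points $\xi_j\in I_j$ for $j\in J$, and $T\in\mathrm{Exp}_n^{\mathbb K}$ with the following property. For every $y\in Q$ with $y_j=\xi_j$ on $J$, some $x\in Q$ satisfies*

$$
Lx=Ly,\qquad S(x)=T(y).
$$

*Proof* As long as a remaining product has a factor with a zero in a free variable, freeze that variable at the zero and discard the product. This takes at most $n$ steps. The remaining factors in the free variables have no zeros, so

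$$
S=\sum_rc_r\exp\Big(\sum_{j\text{ free}}\ell_{rj}(x_j)\Big)
$$

with continuous $\mathbb K$-valued $\ell_{rj}$. For discarded products we set $c_r=0$ and $\ell_{rj}=0$. Apply Lemma 3 to the curves

$$
\alpha_j(t)=\big(tL_j,\ell_{1j}(t),\dots,\ell_{nj}(t)\big)\in\mathbb R^{m+2n},\qquad t\in I_j,
$$

where $j$ is free and $L_j$ is the $j$th column of $L$. Let $J$ consist of the frozen indices and those given by Lemma 3. For the latter, put $\xi_j=(s_j+t_j)/2$.

Given $y$, choose for each $j\notin J$ the point that divides the chord of $\alpha_j$ as $y_j$ divides $I_j$. This gives a point on the left of Equation (5) that depends affinely on $y$. Write it as $\sum\alpha_j(x_j)$, and keep the frozen variables at their values. The first $m$ coordinates give $Lx=Ly$. The others show that each $\sum_j\ell_{rj}(x_j)$ is a fixed affine function of $y$. ■

**Lemma 5.** *Let $U\subset\mathbb R^k$ be an open ball about the origin.*

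*(i) Let entire functions $T_\nu$ satisfy $p_{l,\nu}(\partial_l)T_\nu=0$ for $l=1,\dots,k$, where the $p_{l,\nu}$ are monic polynomials of a fixed degree with bounded coefficients. Suppose that on $U$ the $T_\nu$ are uniformly bounded or converge as distributions. Then, for some $A$,*

$$
|\partial^\beta T_\nu(0)|\le A^{1+|\beta|}\qquad\text{for all }\nu,\beta.\tag{7}
$$

*In particular, a subsequence converges locally uniformly on $\mathbb C^k$.*

*(ii) Every distributional limit on $U$ of elements of $\mathrm{Exp}_n^{\mathbb K}$ is also the limit of a sequence in $\mathrm{Exp}_n^{\mathbb K}$ that satisfies Equation (7).*

*Proof* (i) Let $D$ be the degree, and let $a_\nu$ be the maximum of $|\partial^\beta T_\nu(0)|$ over $\beta\in\{0,\dots,D-1\}^k$. By induction, the differential equations give $|\partial^\beta T_\nu(0)|\le a_\nu A_0^{|\beta|}$ for all $\beta$, with $A_0$ independent of $\nu$. If $a_\nu$ were unbounded, a subsequence of $T_\nu/a_\nu$ would converge to a nonzero entire function vanishing on $U$. This is impossible.

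(ii) Pass to a subsequence on which each exponent $\tau_r$ either converges or has a coordinate $\tau_{r,l(r)}$ tending to infinity in modulus. For each $r$ of the second kind, apply the operator $1-\tau_{r,l(r)}^{-1}\partial_{l(r)}$. It removes the $r$th term, rescales the others, and does not change the distributional limit. The remaining exponents are bounded, so (i) applies. ■

**Lemma 6.** *Let $\|S\|_{L_2(\mu_d)}\le1$ and $F(h)=\mathbb E\big[S(x)\prod_j(1+h_jx_j)\big]$ for $h\in\mathbb R^d$. Then*

$$
|F(h)-F(h')|\le e^{R^2}|h-h'|\qquad\text{for }|h|,|h'|\le R.
$$

*For every $m\ge1$, there is a linear map $L:\mathbb R^d\to\mathbb R^m$ such that the right side can be divided by $\sqrt m$ whenever $Lh=Lh'$.*

*Proof* The monomials $x^A=\prod_{j\in A}x_j$ are orthonormal. Hence $F(h)=\sum_Af_Ah^A$ with $\sum_A|f_A|^2\le1$. The nonnegative quadratic form

$$
H(u)=\sum_A\frac1{|A|+1}\Big|\sum_{j\notin A}u_jf_{A\cup\{j\}}\Big|^2,\qquad u\in\mathbb R^d,
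$$

has trace $\sum_{A\ne\emptyset}|f_A|^2\le1$. By the Cauchy–Schwarz inequality and $|A|+1\le2^{|A|}$,

$$
|\partial_uF(h)|^2\le H(u)\sum_A(|A|+1)(h^A)^2\le H(u)e^{2|h|^2}.
$$

We always have $H(u)\le|u|^2$, and $H(u)\le|u|^2/m$ when $u$ is orthogonal to the $m$ leading eigenvectors of $H$. Let $L$ record the coordinates along these eigenvectors (all of them if $d\le m$), and integrate from $h$ to $h'$. ■

*Proof of Theorem 1.* For $t\in\mathbb K^k$, put

$$
e_{d,t}(x)=\prod_{j=1}^d\big(1+(t\cdot w_j)x_j\big),\qquad e_t(z)=e^{t\cdot z-t\cdot t/2}.
$$

We first show that all inner products among $\phi(W_dx)$ and the $e_{d,t}$ in $L_2(\mu_d)$ converge to the corresponding inner products among $\phi$ and the $e_t$ in $L_2(\gamma_k)$. Directly,

$$
\langle e_{d,t},e_{d,t'}\rangle=\prod_j\big(1+(t\cdot w_j)(\overline{t'}\cdot w_j)\big)\to e^{t\cdot\overline{t'}}=\langle e_t,e_{t'}\rangle.
$$

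The array $w_jx_j$ satisfies Lindeberg's condition. So the law of $W_dx$ tends to $\gamma_k$, while $\max_j|w_jx_j|\to0$ and $\sum_jw_jw_j^Tx_j^2\to I$ in probability. Expanding the logarithm gives $e_{d,t}(x)/e_t(W_dx)\to1$ in probability. Since $\mathbb E|W_dx|^2=k$ agrees with the limiting second moment, $\phi(W_dx)^2$ is uniformly integrable. So is $\phi(W_dx)e_{d,t}$, by the Cauchy–Schwarz inequality. The remaining inner products therefore converge.

In particular,

$$
\Big\|\phi(W_dx)-\sum_rc_re_{d,t_r}\Big\|\to\Big\|\phi-\sum_rc_re_{t_r}\Big\|,
$$

which gives the upper bound in Equation (2). For real $h$,

$$
1+hx=\lim_{a\to0}\Big(\cos ax+\frac ha\sin ax\Big),\tag{8}
$$

both locally uniformly and in $L_2(\mu_1)$. Each function under the limit is a multiple of a shifted cosine. So for $\mathbb K=\mathbb R$ the upper bound holds for $\mathrm{Silv}_n$ too.

For the lower bound, let $S_d\in\mathrm{Sep}_n^{\mathbb K}$ satisfy $\|S_d-\phi(W_dx)\|\to\varepsilon<\infty$ along a subsequence. After scaling $\phi$ and all $S_d$ by one constant, $\|S_d\|\le1$. Let $F_d$ be the function of Lemma 6 for $S_d$. Along a further subsequence, the functions

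$$
G_d(t)=F_d(W_d^Tt)=\mathbb E[S_de_{d,t}],\qquad t\in\mathbb R^k,
$$

converge locally uniformly to some $G$, by Lemma 6 and the Arzelà–Ascoli theorem. Convergence of the inner products gives, for every finite combination,

$$
\Big|\sum_la_l\Big(G(t_l)-\int\phi e_{t_l}\,d\gamma_k\Big)\Big|\le\varepsilon\Big\|\sum_la_le_{t_l}\Big\|.
$$

By the Riesz theorem, there is $g\in L_2(\gamma_k)$ with $\|g-\phi\|\le\varepsilon$ and $G(t)=\int ge_t\,d\gamma_k$. It remains to show that $g$ lies in the closure of $\mathrm{Exp}_n^{\mathbb K}$.

By independence, $F_d$ is a sum of $n$ products of univariate affine functions. Fix $m$ and take $L$ from Lemma 6. Apply Lemma 4 to $F_d$ on the box $Q=\prod_j[-|w_j|,|w_j|]$, which lies in the ball of radius $\sqrt k$. For $|t|\le1$ we have $W_d^Tt\in Q$. Let $y(t)$ be this point with its coordinates in $J$ replaced by the $\xi_j$. Some $h\in Q$ satisfies $Lh=Ly(t)$ and $F_d(h)=T(y(t))$. The two estimates of Lemma 6 give

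$$
|G_d(t)-T(y(t))|\le2e^k\Big(\eta_d\sqrt{n+\kappa(2n+m)}+\sqrt{k/m}\Big).
$$

Since $y(t)$ is affine, $T(y(t))$ belongs to $\mathrm{Exp}_n^{\mathbb K}$. Letting $d\to\infty$ and then $m\to\infty$, we see that $G$ is a uniform limit of such sums on the unit ball.

By Lemma 5, there are sums $T_\nu(t)=\sum_rc_{r\nu}e^{\tau_{r\nu}\cdot t}$ that satisfy Equation (7) and whose derivatives at the origin converge to those of $G$. Put $g_\nu=\sum_rc_{r\nu}e_{\tau_{r\nu}}\in\mathrm{Exp}_n^{\mathbb K}$. Then $\int g_\nu e_t\,d\gamma_k=T_\nu(t)$. As $e_t$ is the generating function of the Hermite polynomials, Parseval's identity reads

$$
\|g_\nu-g\|^2=\sum_\beta\frac{|\partial^\beta(T_\nu-G)(0)|^2}{\beta!}.
$$

This tends to zero by Equation (7) and dominated convergence. ■

*Proof of Theorem 2.* The right inequality in Equation (3) holds because $e^{\tau w\cdot x}$ is a product. For the left one, let $S\in\mathrm{Sep}_n^{\mathbb K}$ have uniform error $\varepsilon$, and apply Lemma 4 with $Lx=w\cdot x$. Then $|T(y)-\phi(w\cdot y)|\le\varepsilon$ for all $y$ allowed in that lemma. Give all coordinates outside $J$ a common value $t\in[0,1]$. Since $\sum_{j\in J}w_j\le\delta$, the affine function $s=w\cdot y$ of $t$ covers $[\delta,1-\delta]$. As a function of $s$, $T(y)$ belongs to $\mathrm{Exp}_n^{\mathbb K}$.

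Next, let $\delta_\nu\to0$, and suppose that $T_\nu\in\mathrm{Exp}_n^{\mathbb K}$ are within $\varepsilon$ of $\phi$ on $[\delta_\nu,1-\delta_\nu]$. By weak-$*$ compactness, a subsequence converges as distributions on $(0,1)$ to some $G$ with $|G-\phi|\le\varepsilon$ almost everywhere. By Lemma 5, centered at $1/2$, $G$ agrees almost everywhere with a uniform limit on $[0,1]$ of elements of $\mathrm{Exp}_n^{\mathbb K}$. Hence the left side of Equation (3) tends to the right side.

Finally, for fixed real $\tau$ we have $\prod_j(1+\tau w_jx_j)=e^{\tau w\cdot x}+O(\eta)$ on the cube. Together with Equation (8), this proves the statement about $\mathrm{Silv}_n$. ■

*Proof of Theorem 3.* Write $s=x_1+\dots+x_d$. For the upper bound, consider

$$
\Psi_\theta(\zeta,x)=\prod_{j=1}^d\Big(\cos ax_j+\frac\zeta a\sin ax_j\Big),\qquad a^2=\theta^2-\zeta^2.
$$

The factors are even in $a$, so $\Psi$ is entire in $(\theta,\zeta,x)$. Moreover, $\Psi_0(\zeta,x)=e^{\zeta s}$. For real $\zeta$ with $|\zeta|<\theta$, the function $\Psi_\theta(\zeta,\cdot)$ is a multiple of a Silvescu neuron.

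Let $p\in\mathcal P_{n-1}$ and $\theta>0$. Difference quotients at the $n$ nodes $\zeta=0,h,\dots,(n-1)h$ show that $p(\partial_\zeta)\Psi_\theta(0,x)$ is a locally uniform limit of elements of $\mathrm{Silv}_n$. As $\theta\to0$, it tends locally uniformly to $p(s)$. This proves the upper bound.

Now let $\varepsilon$ exceed the left side of Equation (4). For each integer $R$, choose $S_R\in\mathrm{Silv}_n$ with error at most $\varepsilon$ on $\{x\in[-R,R]^d:|s|\le1\}$. Along a subsequence, each $|a_{rj}|$ either tends to zero or stays bounded away from zero. A factor of the second kind has a zero that remains bounded as $R\to\infty$. As long as a remaining neuron has such a factor in a free variable, freeze the variable at this zero and discard the neuron.

If all neurons are discarded, a free variable remains because $d>n$. Then $|\phi|\le\varepsilon$, and we are done. Otherwise at least two variables remain free. Keep two, set the other free variables to zero, and shift one of the two by the bounded sum of the frozen values. For large $R$ we obtain networks $S_R(x,y)$, with at most $n$ neurons and frequencies tending to zero, such that

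$$
|S_R(x,y)-\phi(x+y)|\le\varepsilon\qquad\text{for }|x|,|y|\le R/2,\ |x+y|\le1.\tag{9}
$$

Choose $\rho=\rho_R\to\infty$ so slowly that $\rho\le R/2$ and all frequencies are $o(1/\rho)$. Let $M_R$ be the maximum of $|S_R|$ on $[-\rho,\rho]^2$. If $M_R=0$, then again $|\phi|\le\varepsilon$. Otherwise put $P_R(X,Y)=S_R(\rho X,\rho Y)/M_R$.

Lemma 5(i) applies with the operators $\prod_r(\partial_j^2+\rho^2a_{rj}^2)$. So a subsequence of $P_R$ converges locally uniformly, with all derivatives, to an entire function $P\ne0$. All determinants $\det[P(X_a,Y_b)]$ of order $n+1$ vanish. Hence $P=\sum_{r\le n'}f_r(X)g_r(Y)$, with $n'\le n$, entire factors, and linearly independent $f_r$.

We claim that $M_R=O(\rho^{n-1})$. If not, Equation (9) gives, along a subsequence, $P_R=o(\rho^{1-n})$ on the part of $[-1,1]^2$ where $|X+Y|\le1/\rho$. Difference quotients in $X$ with step $1/(n\rho)$ then give

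$$
\sum_rf_r^{(l)}(X)g_r(-X)=0\qquad\text{for }0\le l<n,\ |X|<1.
$$

The Wronskian of linearly independent entire functions is not identically zero. So all $g_r$ vanish, which contradicts $P\ne0$.

It follows that $\partial_x^nS_R(x,0)=M_R\rho^{-n}\,\partial_X^nP_R(x/\rho,0)\to0$ uniformly on $[-1,1]$. By Equation (9), the Taylor polynomial of $S_R(x,0)$ of degree $n-1$ is within $\varepsilon+o(1)$ of $\phi$. ■

## 4 | FUNCTIONS IN $\Gamma_C$

### 4.1 | Equivalence on the whole class

Following [2], let $\Gamma_C$ consist of the real functions $f(x)=\int e^{i\omega\cdot x}\widetilde F(d\omega)$ on $\mathbb R^d$ for which $\widetilde F$ has total variation at most $C$. This class is invariant under rotations, while Silvescu's network is not. For example, $\cos x_1$ is a single Silvescu neuron. After a typical rotation, the equivalence holds on the entire class, with no restriction on the number or size of the frequencies.

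**Theorem 4.** *Let $O$ be a uniformly distributed orthogonal $d\times d$ matrix. For every $n$ and $C$,*

$$
\lim_{d\to\infty}\ \sup_{f\in\Gamma_C}\ \mathbb E_O\Big|\operatorname{dist}_{\gamma_d}(f\circ O,\mathrm{Silv}_n)-\operatorname{dist}_{\gamma_d}(f,\mathrm{Exp}_n^{\mathbb R})\Big|=0.
$$

*The same holds with $\mathrm{Sep}_n^{\mathbb R}$ in place of $\mathrm{Silv}_n$.*

One more lemma is needed for the high frequencies.

**Lemma 7.** *Let $\omega=\omega(d)\in\mathbb R^d$ satisfy $|\omega|\to\infty$ and $\max_j|\omega_j|=o(|\omega|)$. Then $|\langle e^{i\omega\cdot x},S\rangle|\le o(1)\|S\|$ in $L_2(\gamma_d)$, uniformly over $S\in\mathrm{Sep}_n^{\mathbb R}$.*

*Proof* Fix $p$. For large $d$, split the coordinates into $n$ groups of $p$ blocks each, so that the part $\omega'$ of $\omega$ in every block has $|\omega'|\ge1$. A real function $g$ of norm one on a block satisfies

$$
|\langle e^{i\omega'\cdot x},g\rangle|^2=\max_b\,\langle\cos(\omega'\cdot x+b),g\rangle^2\le\tfrac12(1+e^{-2})<\tfrac34.
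$$

Let $u_r$ be the factor of $e^{i\omega\cdot x}$ belonging to group $r$. Let $u_r'$ be its component orthogonal to the factor of the $r$th product of $S$ belonging to that group. The latter is a product over $p$ blocks, so $\|u_r-u_r'\|\le(3/4)^{p/2}$. The function $\prod_ru_r'$ is orthogonal to $S$ and lies within $n(3/4)^{p/2}$ of $e^{i\omega\cdot x}$. Since $p$ is arbitrary, the lemma follows. ■

*Proof of Theorem 4.* Sampling $k$ frequencies, as in [2, 3], approximates $f$ within $C/\sqrt k$ in $L_2(\gamma_d)$ by a sum $\sum_{l\le k}c_l\cos(\omega_l\cdot x+b_l)$ with $\sum_l|c_l|\le C$. Both distances are 1-Lipschitz in $f$. It is therefore enough to treat an arbitrary sequence $f_d$ of such sums with $k$ fixed.

Write $f_d(x)=\phi_d(U_dx)$, where $U_d$ has $k$ orthonormal rows. Each column of $W_d=U_dO$ is distributed as $k$ coordinates of a uniform unit vector, so $\mathbb E\max_j|w_j|^4=O(1/d)$. The distances are at most $C$, and $\mathrm{Exp}_n^{\mathbb R}$ is rotation invariant. Thus it suffices to show, for each deterministic spread sequence $W_d$, that the distances from $\phi_d(W_dx)$ to the three real classes differ by $o(1)$.

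Every subsequence has a further subsequence on which $\phi_d=\phi+\psi_d+o(1)$ in $L_2(\gamma_k)$. Here $\phi$ is a fixed trigonometric sum, and $\psi_d$ collects the terms whose frequencies tend to infinity. Then $\langle\phi,\psi_d\rangle\to0$. By Lemma 7, $\psi_d(W_dx)$ is also asymptotically orthogonal to every norm-bounded sequence in $\mathrm{Sep}_n^{\mathbb R}$. For each of the three classes $\mathcal N$, it follows that

$$
\operatorname{dist}_{\gamma_d}(\phi_d(W_dx),\mathcal N)^2=\|\psi_d\|^2+\operatorname{dist}_{\gamma_d}(\phi(W_dx),\mathcal N)^2+o(1).
$$

By Theorem 1, the last distance tends to $\operatorname{dist}_{\gamma_k}(\phi,\mathrm{Exp}_n^{\mathbb R})$ for $\mathrm{Silv}_n$ and $\mathrm{Sep}_n^{\mathbb R}$. For $\mathrm{Exp}_n^{\mathbb R}$, it lies between the distance to $\mathrm{Sep}_n^{\mathbb R}$ and this limit. ■

### 4.2 | Examples

#### 4.2.1 | Ridge Gaussian

The function $e^{-(w\cdot x)^2/2}$ is one of the test functions in [2]. For $\phi(z)=e^{-z^2/2}$, we have $\|\phi\|^2=1/\sqrt3$ and $\langle\phi,e_t\rangle^2/\|e_t\|^2=\frac12e^{-3t^2/2}$. For spread unit vectors $w$, the squared error of the best real product therefore tends to $1/\sqrt3-1/2$. For general $n$, Theorem 1 reduces the limit to a univariate problem with $2n$ parameters, whose value does not depend on the input distribution.

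#### 4.2.2 | Polynomials and the absolute value

Polynomial targets are proposed in [2] as a direction for further work. By Theorem 3 and Chebyshev's theorem on monic polynomials, the worst-case error of $n<d$ neurons on $(x_1+\dots+x_d)^n$ is exactly $2^{1-n}$. With $n+1$ neurons, the distance is zero on every bounded domain. For $|x_1+\dots+x_d|$, the worst-case error with $n<d$ is asymptotic to $\beta_*/n$, where $\beta_*=0.2801\ldots$ is Bernstein's constant [19].

#### 4.2.3 | Reciprocal of a sum

After an affine change of variables, Theorem 2 gives, for every $n$ and $R>1$,

$$
\lim_{d\to\infty}d\cdot\operatorname{dist}_{[1,R]^d}\Big(\frac1{x_1+\dots+x_d},\mathrm{Sep}_n^{\mathbb R}\Big)=\operatorname{dist}_{[1,R]}\Big(\frac1s,\mathrm{Exp}_n^{\mathbb R}\Big).
$$

The right side is the quantity studied by Braess and Hackbusch [6]. Their construction is thus asymptotically optimal among all real separable approximations with $n$ terms, including the constant.

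## 5 | CONCLUSION

On targets spread over many coordinates, Silvescu's network has the same limiting error as the ordinary network with activation $e^z$ and the same width. Learning the univariate factors freely does not lower this error. Complex factors give exactly the power of complex exponentials.

Two quantitative questions remain. Theorems 1 and 4 concern a fixed width and give no rate in $d$. In Theorem 2, the factor $n+\kappa(2n+1)$ has order $n^2\log n$. Equation (1), with $d=n$ and a rescaling to high frequency, shows that it cannot be replaced by a number below $n/2$. We do not know whether Lemma 3 holds with $O(N)$ exceptional curves, which would close this gap up to a constant.
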